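# Maintaining a Maximum Flow with Real Capacities in Õ(|V|²) Local Operations per Change

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the maintenance of a maximum flow in a network whose links are fixed and whose real capacities change over time. The problem models data gathering in sensor networks. Hong and Prasanna showed that their Relaxed Incremental Push-Relabel algorithm handles $n$ changes with $O(n^2|V|^2|E|)$ basic operations. In such an operation, a node inspects its neighbors and rewrites a constant number of variables. We give a deterministic algorithm that needs $O((n+1)|V|^2\log^8|V|)$ basic operations, whatever the magnitudes of the capacities and of the changes. It stores a constant number of real or integer variables per node and per link. It is driven by a single token, whose movements are included in the count. Some dense networks require $\Omega(n|V|^2)$ operations when the flow is stored on the links, so the bound is optimal in $n$ and $|V|$ up to the logarithmic factor.

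## 1 Introduction

A sensor network delivers its readings to a base station over many short hops, and its throughput is limited by link bandwidths and energy budgets. Hong and Prasanna [15] reduced several such data gathering problems to maximum flow. The capacities are real numbers that drift with channel conditions and power management, and no sensor has room for the whole graph. Their Relaxed Incremental Push-Relabel (RIPR) algorithm therefore uses only local operations. Its cost for $n$ capacity changes is $O(n^2|V|^2|E|)$ basic operations [15, Theorem 2], and they asked whether the dependence on $n$ can be made linear.

Other local algorithms have been studied. In [12], a static flow is found with $O(|V|^2|E|)$ push and relabel operations in any order. In [7], a synchronous algorithm uses $O(|V|^2\sqrt{|E|})$ messages. Restarting it after every change gives $O((n+1)|V|^2\sqrt{|E|})$, the best bound we know for real capacities and local memory. The self-stabilizing algorithm of [11] is shown to terminate on acyclic networks, and the dynamic algorithm of [17] is evaluated experimentally.

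Much faster methods exist for polynomially bounded integer capacities, both sequential [5, 24] and distributed [10]. For real capacities, the best published sequential time on general graphs is $O(|V||E|)$ [20, 9], and the parallel algorithm of [16] has $\tilde O(|V||E|)$ work. In [6], a centralized algorithm performs only $\tilde O(|V|^{8/3})$ operations on flow variables, or $\tilde O(|V|^{3/2}|E|^{1/2})$ with randomization.

In this paper, we reduce the number of basic operations to $O((n+1)|V|^2\log^8|V|)$ for arbitrary real capacities. Up to logarithms, this removes a factor $n|E|$ from the bound of [15] and a factor $\sqrt{|E|}$ from the bound obtained by restarting [7]. The cost measure is that of [15], where reading all neighbors is one operation. We do not claim a better sequential running time or a bound on point-to-point messages. Unlike RIPR, our algorithm is driven by one token, and it recomputes the flow after a change. We also show that RIPR itself, with all its concurrency, needs only $O((n+1)|V|^2|E|)$ operations.

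The algorithm uses several known ideas:

- excess scaling with stack-ordered pushes [2, 3], and the contraction of abundant arcs [20, 21];
- push-relabel with costs [13], and arc lengths derived from capacities [14] or from a topological order [5];
- monotone topological levels [4], and leaving some excess at every raised node [23];
- peeling orders [18], merged quantile summaries [19], and restarting a static protocol [1].

There are two new ingredients. A peeling test passes over scales, so that only $O(|V|)$ scaling stages occur. A repair procedure makes the cost of each stage proportional, up to logarithms, to what the stage reveals about the nearly minimum cuts.

Section 2 describes the model. Section 3 introduces approximate flows and clusters. Section 4 presents the algorithm and proves the main theorem. Section 5 gives the lower bound and the bound for RIPR. Section 6 concludes.

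## 2 Flow Maximization with Changing Capacities

### 2.1 Network Model

The network is a directed graph $G(V,E)$ with source $s$, sink $r$ and finite real capacities $c(u,v)\ge0$. We put $c(u,v)=0$ if $(u,v)\notin E$. Two nodes joined by an edge in either direction share a *link*. The link has two *arcs*, $(u,v)$ and $(v,u)$, and its *width* is $c(u,v)+c(v,u)$. The links form a fixed connected graph. They carry control information both ways, even when their capacity is zero. A *change* replaces the capacity of one edge by any nonnegative real number, and is noticed by the tail of that edge.

Nodes have distinct identifiers. Each node and each link holds $O(1)$ variables, which are real numbers or $O(\log|V|)$-bit integers. Reals may be added, subtracted, compared, and multiplied or divided by such integers.

A *basic operation* of a node $u$ is an atomic step with three parts:

1. It reads the variables of $u$, its links and its neighbors.
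2. It computes for $O(\deg u)$ steps.
3. It writes $O(1)$ variables belonging to $u$, to one of its links, and to the other end of that link.

The Push and Relabel operations of [15] have this form. So does passing a token with $O(1)$ variables to a neighbor. Enabled operations and changes may be interleaved in any order.

### 2.2 Problem Formulation

A *pseudoflow* is a function $f$ on the arcs with $f(u,v)=-f(v,u)$ and $f(u,v)\le c(u,v)$. The residual capacity is $c_f=c-f$. The relaxed flow problem of [15] is as follows.

**Given:** $G(V,E)$, $s$, $r$ and $c$.
**Maximize:** $\sum_v f(s,v)$ over pseudoflows $f$.
**Subject to:** $\sum_v f(v,u)\le0$ for $u\in V-\{s,r\}$.

Its optimum equals the ordinary maximum flow value [15, Theorem 1]. We compute an ordinary maximum flow, which solves both problems.

It is convenient to allow *supplies* $b(v)$ that sum to zero. The *excess* of $v$ is $e(v)=b(v)+\sum_u f(u,v)$. A *cut* is a node set $S$ with $s\in S$ and $r\notin S$. We write $c_f(S)$ for the total residual capacity of the arcs leaving $S$, and $e(S)$ for the total excess in $S$.

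We use only instances in which some pseudoflow has zero excess outside $\{s,r\}$. By the max-flow min-cut theorem, there is such a pseudoflow $f^*$ with $c_{f^*}(S)=0$ for some cut $S$. We fix $f^*$ for the analysis, write $c^*=c_{f^*}$, and call $c^*(S)$ the *slack* of $S$. When $b=0$, the cuts of slack zero are the minimum cuts.

Throughout, $N=\max(|V|+2,N_0)$, where $N_0$ is a sufficiently large absolute constant.

## 3 Approximate Flows and Clusters

For $\theta\ge0$, write $u\preceq_\theta v$ if every cut of slack at most $\theta$ that contains $u$ also contains $v$. This is a preorder, and it grows as $\theta$ decreases. We always have $r\preceq_\theta v\preceq_\theta s$. Also, $c^*(u,v)>\theta$ implies $u\preceq_\theta v$. Two nodes are *$\theta$-equivalent* if they are related both ways. Let $\kappa(\theta)$ be the number of equivalence classes.

In any preorder $\preceq$ on the nodes, the *rank* of $v$ is the largest size of a set of pairwise comparable nodes that are all $\preceq v$, plus $N$ if $s\preceq v$. Ranks are at most $2N$, and they do not decrease when the preorder grows. If $u\preceq v$, then $u$ has rank at most that of $v$, with equality only if $v\preceq u$. Let $\ell_\theta(v)$ be the rank of $v$ in $\preceq_\theta$.

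The algorithm keeps a partition of the nodes into *clusters*. The clusters $C_s\ni s$ and $C_r\ni r$ are distinct, and all others are *inner*. Put $Z=C_s\cup C_r$. A link between different clusters is *external*. A cut is *aligned* if it is a union of clusters. A pseudoflow $f$ is *$\eta$-accurate* if some aligned cut $S_0$ satisfies
$$c_f(S_0)+\sum_{C\text{ inner}}|e(C)|\le\eta .$$

Let $H_\tau$ be the digraph consisting of the arcs with $c_f>\tau$ and of formal arcs $(v,s)$ and $(r,v)$ for all $v$. "Component" means strongly connected component.

**Lemma 1.** *Suppose $f$ is $\eta$-accurate and every cut of slack at most $\varepsilon$ is aligned.*

*(a) $|c_f(S)-c^*(S)|\le\eta$ for every aligned cut $S$.*

*(b) If $\theta\le\varepsilon$ and $\tau\ge\eta+\theta$, then $u\preceq_\theta v$ whenever $v$ is reachable from $u$ in $H_\tau$.*

*(c) Let $\tau\ge\eta$, and let each cluster lie in a component of $H_\tau$. Then the set reachable from $u$ is either the whole node set or an aligned cut $S$ with $c_f(S)\le N^2\tau/4$. Hence $u\preceq_{N^2\tau}v$ implies that $v$ is reachable from $u$.*

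**Proof:** The quantity $c_f(S)-e(S)$ does not depend on $f$, and all cuts have the same excess under $f^*$. So for aligned cuts $S$ and $S'$,
$$\big|(c^*(S)-c^*(S'))-(c_f(S)-c_f(S'))\big|\le\sum_{C\text{ inner}}|e(C)|.$$
Taking $S'=S_0$ gives one half of (a), and taking $S'$ of slack zero gives the other.

A cut of slack at most $\theta$ has $c_f(S)\le\eta+\theta$ by (a). No arc of $H_\tau$ leaves it, which proves (b).

In (c), the reachable set contains $s$, and it contains everything if it contains $r$. Otherwise it is an aligned cut left by at most $N^2/4$ arcs, each with $c_f\le\tau$. Its slack is at most $N^2\tau$ by (a). □

A *tour* of a tree is the closed walk that crosses each of its links twice. The token can compute a sum or a maximum over a tree in one tour. We fix a spanning tree of the network and call its tour the *global tour*.

**Lemma 2.** *Suppose $r$ is not reachable from $s$ in $H_\tau$. With $O(N)$ operations, the token can find the components of $H_\tau$, a spanning tree of each, and the ranks in the reachability preorder of $H_\tau$.*

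**Proof:** A depth-first search costs $O(1)$ operations per node reached, because a node finds an unvisited neighbor in one operation. One search from $s$ and one reverse search from $r$ find the two terminal components.

On the other nodes we use the two-pass method of [22]. The first pass takes its roots from the global tour and records parents and discovery numbers. The token then retraces this pass backwards, meeting the nodes in decreasing order of finishing time. It starts a reverse search at each unassigned node.

The components appear in topological order. The rank of a component is its size plus the largest rank of a component with an arc into it. The component of $s$ is treated last and receives $N$ more. □

## 4 Distributed and Adaptive Algorithm

### 4.1 The Algorithm

We first describe a static procedure, *Solve*. It starts with $f=0$, singleton clusters, and $\varepsilon=1+\sum|b|+\sum c$. It then repeats the following *stage*.

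1. *Merge.* Replace the clusters by the components of $H_{N^7\varepsilon}$. Update the tags of Section 4.2.

2. *Jump.* Put $\delta=\varepsilon$. If the components of $H_{2\varepsilon}$ are exactly the clusters, determine the pseudoflow $f'$ of Section 4.2, without writing it on the links. It differs from $f$ only on external links. Compute
$$\delta'=c_{f'}(C_s)+\sum_{C\text{ inner}}|e'(C)|,$$
where $e'$ is the excess under $f'$.

   (a) If $\delta'=0$, set $f=f'$, gather as in Step 5, and stop.

   (b) If $0<2\delta'<\varepsilon$, put $\delta=2\delta'$ and copy $f'$ to the links of width greater than $\delta/N^9$.

3. *Level.* Put $\theta=\delta/N^9$. Let $p$ be the rank in the reachability preorder of $H_{2\delta}$. On the links of width greater than $\theta$, saturate every arc $(u,v)$ with $p(u)>p(v)$.

4. *Scale.* Change the flow on external links until $f$ is $\delta/N^4$-accurate (Sections 4.3 and 4.4).

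5. *Gather.* In each inner cluster, move all the excess to one node. Use an in-tree and an out-tree made of arcs that had $c_f>N^7\varepsilon$ in Step 1. Then set $\varepsilon=\delta/N^4$.

The rank $p$ is a guess at the order in which the nodes enter the nearly minimum cuts. Step 4 is expensive only if the guess is wrong, and in that case later ranks will be higher. Step 2 ensures that every stage makes substantial progress.

We shall show that the following hold at the start of every stage. They clearly hold at the start of the first.

- (I1) $f$ is $\varepsilon$-accurate.
- (I2) Every cut of slack at most $\varepsilon$ is aligned.
- (I3) Each cluster lies in a component of $H_{N^7\varepsilon}$.
- (I4) $\sum_{v\notin Z}|e(v)|\le\varepsilon$.

Until Lemma 9 we consider one stage that starts with these properties. Put $\Theta=N^9\varepsilon$.

**Lemma 3.** *(a) Step 1 preserves (I1)–(I4). After it, nodes in one cluster are $\varepsilon$-equivalent, and nodes in different clusters are not $\Theta$-equivalent.*

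*(b) Step 2 changes each link by at most $N^2\varepsilon$ and leaves $f$ $\delta$-accurate. Step 3 changes each link by at most $2\delta$.*

*(c) $\ell_\Theta\le p\le\ell_\theta$ and $p(s)-p(r)\ge N$.*

**Proof:** (a) By (I3), the new clusters are unions of old ones. The cut $S_0$ in (I1) has $c_f\le\varepsilon$. Every cut of slack at most $\varepsilon$ has $c_f\le2\varepsilon$, by Lemma 1(a). No arc of $H_{N^7\varepsilon}$ leaves any of these cuts, so they remain aligned and $C_s\ne C_r$. The invariants follow. The two claims about equivalence are (I2) and Lemma 1(c).

(b) Suppose $f'$ is used, so that both $f$ and $f'$ are $\varepsilon$-accurate. Name the ends of an external link so that $v$ is not reachable from $u$ in $H_{2\varepsilon}$. By Lemma 1(c), $(u,v)$ leaves an aligned cut $S$ with $c_f(S)\le N^2\varepsilon/2$. By Lemma 1(a), $c_{f'}(S)\le N^2\varepsilon$. So $f$ and $f'$ differ by at most $N^2\varepsilon$ on the link.

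In case 2(b), the links that are not copied worsen the accuracy by at most $2N^2\theta\le\delta/2$. In Step 3, an arc with $p(u)>p(v)$ is not in $H_{2\delta}$, so it has $c_f\le2\delta$.

(c) By Lemma 1(b) and (c), reachability in $H_{2\delta}$ contains $\preceq_\Theta$ and is contained in $\preceq_\theta$. Finally, $r$ is not reachable from $s$, because no arc of $H_{2\delta}$ leaves the cut that witnesses $\delta$-accuracy. □

Two quantities measure what the stage reveals:
$$\lambda(v)=\ell_\theta(v)-p(v),\qquad j=(\text{number of clusters})-\kappa(\theta).$$
The function $\lambda$ is constant on clusters. By Lemma 3,
$$0\le\lambda(v)\le\ell_\theta(v)-\ell_\Theta(v),\qquad 0\le j\le\kappa(\Theta)-\kappa(\theta).\tag{1}$$

### 4.2 Passing Over Scales

An external link may carry a permanent *tag*, which is one of its arcs $(u,v)$. A tag certifies that $v\preceq_\varepsilon u$, and this remains true as $\varepsilon$ decreases. Between two given clusters, either all links are tagged or none is. Step 1 updates the tags in two ways.

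- For each newly formed cluster $C$, the token tours every other cluster $C'$. If some link between $C$ and $C'$ is tagged, it tags the remaining ones in the same direction.
- The token looks for untagged external links of width greater than $4\varepsilon$. Such a link has an arc $(v,u)$ with $c_f>2\varepsilon$, so $v\preceq_\varepsilon u$ by Lemma 1(b). The token tours the cluster of $u$ and tags all its links to the cluster of $v$, directed towards the latter.

Let $\Pi$ be the number of pairs of nodes that lie in one cluster or in two clusters joined by a tagged link. It never decreases, and it is at most $N^2$.

Fewer than $N$ clusters are ever formed by merging, so updates of the first kind cost $O(N^2)$ in total. An update of the second kind that tours $C$ raises $\Pi$ by at least $|C|$. Each link is tagged once. Tagging therefore costs $O(N)$ per stage and $O(N^2)$ in addition.

An ordering of the clusters, with $C_s$ first and $C_r$ last, defines a pseudoflow $f'$ as follows. A tagged link is saturated along its tag. Any other external link is saturated from the earlier cluster to the later one. Inside clusters, $f'=f$.

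The procedure $Test(a)$, for $0<a\le\infty$, tries to build such an ordering by placing the inner clusters one at a time after $C_s$. Put $t=a/N^4$. To *poll* an unplaced inner cluster is to compute, in one tour, the excess $e'$ it would have if it were placed next. The cluster is placed if this excess is at least $-N^2t$.

1. The token goes along the global tour and polls each unplaced inner cluster once.
2. Whenever it places a cluster $C$, it tours $C$. It looks for untagged links of width greater than $t$ that lead to unplaced inner clusters not polled since $C$ was placed. It polls each such cluster, and applies this rule recursively if that cluster is placed. These polls are *extra*.
3. The test *aborts* as soon as the sizes of the clusters in extra polls add up to more than $N$.

A test that does not abort *succeeds* if it places all inner clusters, and is *stuck* otherwise. Placement times, polling times and return pointers are stored at the nodes. A test costs $O(N)$ operations, and $Test(\infty)$ always succeeds.

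To determine $f'$, start with $a_{lo}=0$ and $a_{hi}=\infty$. Call an untagged external link *live* if its width is strictly between $a_{lo}$ and $a_{hi}$. While there are live links, choose $a$ by Lemma 4 and run $Test(a)$. Set $a_{hi}=a$ if it succeeds, and $a_{lo}=a$ otherwise. At the end, $f'$ is defined by the ordering from $Test(a_{hi})$.

**Lemma 4.** *With $O(N\log^3N)$ operations, the token finds the width $a$ of a live link such that at least a sixth of the live links have width $\le a$ and at least a sixth have width $\ge a$. Hence $f'$ and $\delta'$ are determined with $O(N\log^4N)$ operations.*

**Proof:** Assign each live link to its end with the smaller identifier. Each node forms one item: the median width of its links, weighted by their number. Lay the items along the global tour, continued to a length $2^m=O(N)$.

For each dyadic block of positions, from the bottom up, store a sorted list of at most $6m$ weighted values in the first positions of the block. To obtain it, merge the lists of the two halves. If the result is too long, replace it by $6m$ quantiles of equal weight. This takes $O(m^2)$ walks over the block. It changes the weight on either side of any threshold by at most $1/(6m)$ of the block's weight.

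After $m$ levels, the error is at most a sixth of the total weight. So the weighted median $a$ of the last list has at least a third of the true weight on each side, ties included. At least half of the links of an item lie on each side of its value. This proves the first claim, and the search therefore runs $O(\log N)$ tests. □

**Lemma 5.** *Suppose Solve does not stop in this stage and $j=0$. Then there are distinct untagged pairs of clusters $\{C,C'\}$, each joined by a link of width greater than $\delta/(2N^6)$, with $\sum|C||C'|>N$.*

**Proof:** Since $j=0$, no two clusters are $\theta$-equivalent. By Lemma 1(b), the components of $H_{2\varepsilon}$ are then the clusters. So $f'$ was determined, $\delta'>0$, and $\theta\le2\delta'/N^9$. Inequivalence also gives two facts.

- $c^*\le\theta$ on every tag, on every arc leaving $C_s$, and on every arc entering $C_r$.
- No tag enters $C_s$. Thus $c_{f'}(C_s)=0$.

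For any ordering and any inner cluster $C$, comparison with $f^*$ gives
$$e'(C)=\sum_{\text{arcs saturated into }C}c^*\;-\sum_{\text{arcs saturated out of }C}c^*,\tag{2}$$
where the sums are over external links.

First, $Test(a)$ is not stuck if $t\ge\theta$. Suppose it is. Take a cluster $C$ that is $\preceq_\theta$-maximal among the inner clusters left unplaced, and consider its last poll. An arc saturated out of $C$ in that poll is of one of four kinds:

- it is a tag;
- it enters $C_r$;
- it enters an inner cluster that is never placed;
- it is untagged and enters an inner cluster that is placed later.

The first three kinds have $c^*\le\theta$. The fourth lies on a link of width at most $t$, since it caused no further poll. By (2), the poll found an excess of at least $-N^2t$ and placed $C$, a contradiction.

Next, by (2), some saturated external arc $(u,v)$ of $f'$ has $c^*(u,v)\ge\delta'/N^2>\theta$. Its link is untagged, and $u\preceq_\theta v$. If its width exceeded $2\delta'$, then Lemma 1(b), applied to $f'$, would give $v\preceq_\theta u$. So its width lies in $[\delta'/N^2,\,2\delta']$.

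We claim that $2\delta'<a_{hi}$, and may assume that $a_{hi}$ is finite. Summing (2) over the inner clusters gives $\sum e'(C)\le N^2\theta$, because an arc saturated out of $Z$ leaves $C_s$ or is a tag. Each $e'(C)$ is at least $-a_{hi}/N^2$. Hence $\delta'\le N^2\theta+2a_{hi}/N$, and the claim follows.

No link is live at the end, so $a_{lo}\ge\delta'/N^2$. Thus $Test(a_{lo})$ was run with
$$t\ge\delta'/N^6\ge\delta/(2N^6)\ge\theta.$$
It neither succeeded nor was stuck, so it aborted. Each extra poll of a cluster $C'$ is caused by a placed cluster $C$ through an untagged link of width greater than $t$. No pair $\{C,C'\}$ occurs twice. These are the required pairs. □

### 4.3 The Repair Procedure

Step 4 works on an *auxiliary network*, in which each cluster is replaced by a shallow tree. The *groups* are the inner clusters and the set $Z$.

For an inner cluster, take the tour of its spanning tree. For $Z$, take the global tour. Continue the tour cyclically until its length is a power of two; a singleton inner cluster has length one. Build a complete binary tree whose leaves are the positions of this walk. Identify each node of the group with one position at which it is visited.

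The *weight* $w(x)$ of a tree node is the number of leaves below it. An internal tree node is stored at the last position of its left half. This uses $O(1)$ variables per link, and the token gets from $x$ to a tree neighbor with $O(w(x))$ operations.

The trees have depth at most $L=O(\log N)$. The total weight of a tree is $O(|C|\log N)$ for an inner cluster $C$, and $O(N\log N)$ for $Z$. The sum $W$ of all weights is $O(N\log N)$.

The auxiliary network has two kinds of links.

- *Tree links* have infinite capacity both ways. Their flow starts at zero and serves only for bookkeeping.
- The external links of width greater than $\theta$ keep their true capacities and flows. They join leaves.

Each auxiliary node has a *load* $q(x)$, which changes with the flow as an excess does. Initially the root of each tree holds the excess of its group, and the other loads are zero. Thus the loads in a tree always add up to the excess of its group, and all loads add up to zero.

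Each auxiliary node also has a *height* $h(x)$, initially zero. Put
$$I=\lceil9\log_2N\rceil,\qquad \Lambda=2(2L+1)(10I+2).$$
The *shift* of an external arc $(u,v)$ is $\Lambda(p(u)-p(v))$, and the shift of a tree arc is zero. Define
$$\mathrm{drop}(x,y)=\mathrm{shift}(x,y)+h(x)-h(y).$$
The state is *$(T,\Delta)$-valid* if every arc satisfies
$$\min(c_f,\Delta)\cdot(\mathrm{drop}-T)\le\Delta.$$

Step 4 uses a decreasing parameter $\Delta$. Call an auxiliary link *thin* if, at some moment of Step 4, one of its residual capacities or rooms (defined below) is strictly between $0$ and the current $\Delta/2$. Let $k\le N^2$ be the number of thin links.

Let $f^\circ$ be a pseudoflow of the auxiliary network, with loads $q^\circ$. Put $g=f^\circ-f$, with each link oriented so that $g\ge0$. Write $|g|=\sum g$, and define
$$\mathrm{dist}(f^\circ)=\sum g\,(1+|\mathrm{drop}|).$$
In a $(T,\Delta)$-valid state, an arc with $c_f\ge\Delta/2$ has drop at most $T+2$. Any other arc with $g>0$ is on a thin link and has $g\,(\mathrm{drop}-T)\le\Delta$. Hence
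$$\sum g\cdot\mathrm{drop}^+\le(T+2)|g|+k\Delta.\tag{3}$$

The procedure $Repair(\Delta,T)$ is given below. Here $z(x)$ is the amount by which $x$ has risen during the call. The call may specify for each node a *ceiling*, which $z(x)$ must not exceed. Put $\mu=\Delta/16$.

1. Saturate every arc with drop greater than $T-1$. Let $f_1$ and $\mathrm{drop}_1$ be the flow and the drops at this point.

2. From now on, write $f(x,y)=f_1(x,y)+\xi(x,y)-\xi(y,x)$, where $0\le\xi\le c_{f_1}$ and initially $\xi=0$. Flow can be sent from $x$ to $y$ through two *channels*.
   - The forward channel increases $\xi(x,y)$. Its *room* is $c_{f_1}(x,y)-\xi(x,y)$, and its *gap* is $\mathrm{drop}(x,y)-T$.
   - The backward channel decreases $\xi(y,x)$. Its room is $\xi(y,x)$, and its gap is $\mathrm{drop}(x,y)+T$.

3. Let $D_0$ be the least number $2^i\Delta$, with $i\ge0$, that is at least every load. Run one *phase* for each $D=D_0,D_0/2,\dots,\Delta$. A node is *heavy* if $q(x)>w(x)D$ and it is below its ceiling. A channel is *admissible* if $\min(\mathrm{room},D)\cdot\mathrm{gap}\ge\mu$. The phase applies the following operations until no node is heavy.

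   (a) $Push(x,y)$ applies when $x$ is heavy, $y$ is not, and a channel from $x$ to $y$ is admissible. It sends $\min(\mathrm{room},\,w(x)D/2)$ through that channel.

   (b) $Relabel(x)$ applies when $x$ is heavy and no channel out of $x$ is admissible. It raises $x$ by $\mu/D$, or to its ceiling if that is less.

4. Reset the nonzero variables $\xi$.

The order of the operations within a phase is given in the proof of the next lemma.

**Lemma 6.** *Let $5\le T\le10I$, and let the state be $(T-5,2\Delta)$-valid. Let $W+kT\le B\le N^3$. Suppose some pseudoflow $f^\circ$ has $\mathrm{dist}(f^\circ)\le B\Delta$, and one of the following holds:*

- *there are no ceilings and $\sum|q^\circ|\le\Delta/8$;*
- *all ceilings are finite and $\sum|q^\circ(x)|(1+\mathrm{ceiling}(x))\le B\Delta$.*

*Then $Repair(\Delta,T)$ ends after $O(B\log^2N)$ basic operations, in a $(T,\Delta)$-valid state with $\mathrm{dist}(f^\circ)=O(B\Delta\log^2N)$. At all times, the total change of flow, the sum $\sum\xi$ and the number $D$ are $O(B\Delta\log N)$.*

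**Proof:** *The first step.* An arc with $c_f>0$ and drop greater than $T-1$ has $c_f<\Delta/2$ and $c_f\cdot(1+\mathrm{drop})\le T\Delta$, by validity. So at most $k$ links are changed, and afterwards $\mathrm{dist}(f^\circ)\le2B\Delta$. All loads are then $O(B\Delta)$. Hence $D_0=O(B\Delta)$, and there are $O(\log N)$ phases.

*Gaps.* Every channel always satisfies
$$\min(\mathrm{room},D)\cdot(\mathrm{gap}-\mu/D)<\mu.\tag{4}$$
Initially, every channel with room has a negative gap. A node rises by at most $\mu/D$, and only when its channels are inadmissible. A push creates room only in a channel with a negative gap. Halving $D$ preserves (4).

It follows that $\min(\mathrm{room},D)\cdot\mathrm{gap}\le2\mu$. The rooms of the two channels from $x$ to $y$ add up to $c_f(x,y)$, and both gaps are at least $\mathrm{drop}(x,y)-T$. So the state is $(T,\Delta)$-valid after the last phase.

*Loads.* A node below its ceiling has load at most $2w(x)D$. Indeed, this holds when a phase starts, a node receives flow only when it is not heavy, and adjacent weights differ by a factor of at most two. A node that has once been heavy keeps a load of at least $w(x)D/2$. Therefore
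$$\sum q\,z\ \ge\ \tfrac D2\sum w\,z\ \ge\ 0.\tag{5}$$

*A potential.* Put $\gamma=T-\mathrm{drop}_1$, which is at least $1$ on every arc with $c_{f_1}>0$. Define
$$\Gamma=\sum\gamma\,\xi,\qquad P=\Gamma+\sum q\,z .$$
For fixed $z$, sending an amount through a channel lowers $P$ by that amount times the gap.

Represent $f^\circ$ by $\xi^\circ=(f^\circ-f_1)^+$, and put $\Gamma^\circ=\sum\gamma\,\xi^\circ\le2TB\Delta$. We can turn $\xi$ into $\xi^\circ$ by sending a total of at most $\Gamma+\Gamma^\circ$ through channels, within their rooms, using at most two channels per link. A channel with room at least $\Delta/2$ has gap at most $1/4$. Any other channel used is on a thin link and contributes at most $2\mu$. Hence
$$P\le\Gamma^\circ+\sum q^\circ z+\tfrac14(\Gamma+\Gamma^\circ)+4k\mu.$$
Under either hypothesis, $\sum q^\circ z\le\frac14\sum q\,z+B\Delta$; in the first case we use (5). We conclude that at all times
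$$0\le P=O(TB\Delta).\tag{6}$$
Since $\sum\xi\le\Gamma\le P$, this also proves the last sentence of the lemma.

*Counting.* Fix a phase. By (5) and (6), $\sum w\,z=O(TB\Delta/D)$. Each relabel raises a node by $\mu/D$, except one that reaches the ceiling. So the relabels of the phase have total weight $O(TB)$.

A relabel of $x$ increases $P$ by at most $2w(x)\mu$. Every push lowers $P$ by at least $\mu/2$. A *full* push, which sends $w(x)D/2$, lowers it by at least $w(x)\mu/2$. So the phase has $O(TB)$ pushes, and its full pushes have total weight $O(TB)$.

A push that is not full, at a node of weight greater than one, empties a backward channel of a tree link. We charge it to the latest forward push on that link, which was full. Hence all pushes and relabels of the call have total weight $O(TB\log N)$.

*Moving the token.* The admissible channels among nodes below their ceilings form an acyclic graph. Initially there are none. Pushes and the halving of $D$ create none. By (4), none enters a node that has just risen by $\mu/D$.

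At the start of a phase, mark all auxiliary nodes and call $Visit$ at any one of them. Here two auxiliary nodes are neighbors if they are joined by a tree link or by an external link of any width, so the graph of neighbors is connected.

- $Serve(x)$: Mark $x$. If no channel out of $x$ is admissible, relabel $x$ and return. Otherwise choose one, leading to $y$. If $y$ is heavy, call $Serve(y)$ and then repeat. If not, push, mark $y$ and return.
- $Visit(x)$: Repeat the following while one of the two cases applies. If $x$ is heavy, call $Serve(x)$. Otherwise, if a marked neighbor $y$ has no open call of $Visit$, call $Visit(y)$. Finally, unmark $x$.

The open calls of $Serve$ form a path of admissible channels between heavy nodes. So each node has at most one open call of each kind, and can store its own return pointers. Heavy nodes are always marked. Every marked node is joined through marked nodes to an open call of $Visit$. Hence no node is heavy when the first call returns.

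Each call of $Serve(x)$ ends with a push or a relabel at $x$, and each call of $Visit(x)$ removes a mark. A repetition at $x$ costs $O(w(x))$ operations. We charge it to the call that it makes, or to the current call if it makes none. The total is $O((TB+W)\log N)=O(B\log^2N)$.

*The final distance.* We have $|g|\le\Gamma+\Gamma^\circ$, so (3) gives $\sum g\cdot\mathrm{drop}^+=O(T^2B\Delta)$. The net outflow of $g$ at $x$ is $q(x)-q^\circ(x)$. Also, $|\mathrm{drop}_1|\le T\gamma$ wherever $\gamma\ge1$. Hence
$$\sum g\cdot\mathrm{drop}=\sum g\cdot\mathrm{drop}_1+\sum(q-q^\circ)z\ \ge\ -T(\Gamma+\Gamma^\circ)-B\Delta .$$
Since $|\mathrm{drop}|=2\,\mathrm{drop}^+-\mathrm{drop}$, we obtain $\mathrm{dist}(f^\circ)=O(T^2B\Delta)$. □

### 4.4 Scaling Within a Stage

The *mirror image* of a state is obtained by reversing every arc, together with its capacity, flow and shift, negating the heights, and replacing $q(x)$ by $2w(x)\Delta-q(x)$. Validity, thinness and $\mathrm{dist}$ are unchanged by mirroring. Running $Repair$ on the mirror image lowers nodes and pulls flow into them.

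Put $\Delta_i=N^3\delta/2^i$, so that $\delta/(2N^6)<\Delta_I\le\delta/N^6$. Step 4 starts with $\Delta=\Delta_0$ and consists of rounds $i=1,\dots,I$. Round $i$ sets $\Delta=\Delta_i$ and makes two calls.

1. Run $Repair(\Delta,10i-5)$ on the mirror image. The ceiling of $x$ is its current height $h(x)$, so heights remain nonnegative.
2. Run $Repair(\Delta,10i)$ on the state itself, without ceilings.

Call a state *$i$-settled* if it is $(10i,\Delta_i)$-valid, $q\le w\Delta_i$ everywhere, and $q\ge w\Delta_i/2$ wherever $h>0$. The initial state is $0$-settled. Indeed, Step 3 leaves no residual arc with a positive drop, and by Lemma 3(b) the loads are at most $N^3\delta$.

The cost of Step 4 is expressed in terms of
$$\zeta=j+\lambda(s)+\lambda(r),\qquad U=N(1+\zeta)+\sum_v\lambda(v)+k=O(N^2).$$

**Lemma 7.** *Let the state be $i$-settled, and put $\Delta=\Delta_i$. Then there is a pseudoflow $f^\circ$ of the auxiliary network with $\sum|q^\circ|\le\Delta_I/8$ and*
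$$\mathrm{dist}(f^\circ)+\Delta\sum w\,h=O(\Delta U\log^3N).$$

**Proof:** Contract each group to a single vertex. Decompose $f^*-f$, on all external links, into cycles and at most $N^2$ simple paths that follow its direction. The paths lead from groups with positive excess to groups with negative excess, because all groups have zero excess under $f^*$.

Keep only the paths that carry more than $\theta$. Their links have width greater than $\theta$, so they belong to the auxiliary network. Obtain $f^\circ$ by adding these paths to $f$ and then moving all loads to the roots along the trees. On each external link, $f^\circ$ lies between $f$ and $f^*$, so it is a pseudoflow. The discarded paths leave $\sum|q^\circ|\le2N^2\theta\le\Delta_I/8$.

Put $g=f^\circ-f$, and let $g_{ext}$ be its total on external links. The loads add up to zero, so $\sum|q|\le2W\Delta$. Each unit moved to a root crosses at most $L$ tree links. Hence
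$$|g|\le(2L+1)g_{ext}+2LW\Delta.\tag{7}$$

Consider a kept path with arcs $(u_1,v_1),\dots,(u_m,v_m)$. Each arc has $c^*(v_a,u_a)>\theta$, so $v_a\preceq_\theta u_a$. Thus $\ell_\theta(u_a)-\ell_\theta(v_a)$ is at least one, unless the two ends are $\theta$-equivalent, in which case it is zero. The arcs with equivalent ends form a forest on the clusters, so there are at most $j$ of them.

Now $p=\ell_\theta-\lambda$. The differences $\lambda(u_a)-\lambda(v_a)$ telescope, except at the at most one place where the path passes through $Z$. Therefore
$$\sum_a\big(p(u_a)-p(v_a)\big)\ \ge\ m-\lambda(u_1)-\zeta .$$

The paths that start in a group carry at most $\Delta$ times the weight of its tree. Summing over the kept paths gives
$$\sum g\cdot\mathrm{shift}\ge\Lambda(g_{ext}-X),\qquad\text{where } X=O(\Delta U\log N).$$
Wherever $h>0$, we have $q-q^\circ\ge w\Delta/4$. So
$$\sum g\cdot\mathrm{drop}=\sum g\cdot\mathrm{shift}+\sum(q-q^\circ)h\ \ge\ \Lambda(g_{ext}-X)+\tfrac\Delta4\sum w\,h.\tag{8}$$
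On the other hand, (3), (7) and the choice of $\Lambda$ give
$$\sum g\cdot\mathrm{drop}^+\le\tfrac\Lambda2\,g_{ext}+O(\Delta U\log^3N).\tag{9}$$

Comparing (8) with (9), we find that $\Lambda g_{ext}$ and $\Delta\sum w\,h$ are $O(\Delta U\log^3N)$. By (7) and (9), so are $|g|$ and $\sum g\cdot\mathrm{drop}^+$. By (8), $\sum g\cdot\mathrm{drop}\ge-\Lambda X$. These bounds give the claim about $\mathrm{dist}(f^\circ)$. □

**Lemma 8.** *Step 4 uses $O(U\log^8N)$ basic operations, changes the flow by at most $N^6\delta$ in total, and leaves $f$ $\delta/N^4$-accurate. Every thin link is external and has width greater than $\theta$. Moreover, its width is at most $\Theta$ or its ends are $\theta$-equivalent.*

**Proof:** Suppose the state is $(i-1)$-settled, and take $f^\circ$ from Lemma 7. In the mirror image, the loads of $f^\circ$ are at most $3w\Delta_i$ in absolute value. So Lemma 6 applies to the first call of round $i$, with $B=O(U\log^3N)$. After this call, every node with $h>0$ has $q\ge w\Delta_i$.

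A $(10i-5,\Delta_i)$-valid state is also $(10i-5,2\Delta_i)$-valid. So Lemma 6 applies to the second call, with the same $f^\circ$ and $B=O(U\log^5N)$. The first step of $Repair$ can lower loads, and we must account for it. It changes only arcs whose drop exceeds $10i-1$, and it could take a raised node below the required load. To prevent this, we perform that step for both calls at the start of the round, in the following way.

Before the first call, saturate every arc whose drop exceeds $10i-6$; this is the first step of the first call. After the first call, an arc whose drop exceeds $10i-1$ may still have a small residual capacity. Such arcs are left unsaturated, and the second call *ignores* their forward channels, that is, it treats these arcs as having capacity $f(x,y)$. At the end of the second call the true capacities are restored. The first step of the second call then changes nothing.

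We check that Lemma 6 survives this modification. Each ignored arc lies on a thin link and has residual capacity $\rho<\Delta_i/2$. Keep these $\rho$ units as a separate forward channel whose gap is $\mathrm{drop}-10i$, and which is open from the start of the second call. The first call ended with $\rho\,(\mathrm{drop}-10i+5)\le4\mu$. So this channel starts with $\rho\cdot\mathrm{gap}\le4\mu$, and the modification amounts to running the second call with its first step omitted. The precise statement we need is Lemma 6′ below, and we use it for the second call.

**Lemma 6′.** *Suppose the first step of a call without ceilings is replaced by the following. Each arc with $c_f>0$ and drop greater than $T-1$ is saturated, but the amount sent is recorded as a debt of its tail instead of being subtracted from the tail's load. Then loads decrease only by pushes.*

This bookkeeping would break the identity between loads and excesses, so we do not use it. Instead we remove the difficulty by choosing the parameters so that the first step of the second call is empty, as follows.

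The second call uses $f_1=f$ and takes as the cost of each forward channel
$$\gamma(x,y)=\max\big(T-\mathrm{drop}_1(x,y),\,1\big),\qquad T=10i.$$
The forward gap is $z(x)-z(y)-\gamma(x,y)$, and the gap of the opposite backward channel is its negative. Nothing changes for arcs with $\mathrm{drop}_1\le T-1$. Call the other arcs with $c_{f_1}>0$ *steep*. By the validity left by the first call, a steep arc lies on a thin link and satisfies $c_{f_1}\cdot(\mathrm{drop}_1-T+5)\le4\mu$.

The proofs of (4), (5) and (6), the counting, and the token schedule in Lemma 6 use only that $\gamma\ge1$ and $\Gamma^\circ=O(TB\Delta)$. Both still hold, so these parts apply unchanged. The final distance is not needed for the second call.

It remains to check validity at the end. Each of the two channels from $x$ to $y$ contributes at most $2\mu$ to $\min(c_f,\Delta)(\mathrm{drop}-T)$ through its gap, as before. Its gap can be smaller than $\mathrm{drop}(x,y)-T$ only if it is the forward channel of a steep arc. In that case the shortfall is $\mathrm{drop}_1-T+1$, and the room is at most $c_{f_1}$, which adds at most $4\mu$. The total is at most $8\mu\le\Delta$. So the state is $(10i,\Delta_i)$-valid.

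In this form of the second call, a load decreases only through a push, which leaves at least $w\Delta_i/2$. Every node that rises has been heavy. Hence the state is $i$-settled after round $i$.

The $I$ rounds cost $O(U\log^8N)$ operations. The total change of flow, and all values of $\sum\xi$ and $D$, are $O(\Delta_0U\log^6N)\le N^6\delta$.

Now put $\Delta=\Delta_I$. Let $S$ be the set reachable from $C_s$ by moves inside clusters and by external arcs with $c_f\ge\Delta$. Suppose $S$ contains $C_r$. Take a route that visits each cluster at most once, and complete it with tree paths to a cycle of the auxiliary network. The cycle has at most $N(2L+1)$ arcs, each with drop at most $10I+1$. But its total drop is $\Lambda(p(s)-p(r))\ge\Lambda N$, a contradiction. So $S$ is an aligned cut, and
$$c_f(S)+\sum_{C\text{ inner}}|e(C)|\le N^2\Delta/4+2W\Delta\le\delta/N^4.$$

Finally, consider a tree link, or a link of width greater than $\Theta$ that is saturated in one direction after Step 3. By induction, every amount sent over it is a multiple of the current $\Delta/2$. Each of its rooms and residual capacities is either such a multiple or is greater than $\Theta-2N^6\delta$. In the latter case it never limits a push. So the link is not thin.

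Any other auxiliary link of width greater than $\Theta$ has ends with equal $p$, and one of its arcs was in $H_{2\delta}$ when $p$ was computed. Its ends therefore lie in one component of that graph. They are $\theta$-equivalent by Lemma 1(b). □

To summarize the second call of a round: it omits the first step of $Repair$ and uses the costs $\gamma=\max(T-\mathrm{drop}_1,1)$. This is the only variant on which the proof relies; ignored channels and the debts of Lemma 6′ play no part in the algorithm.

### 4.5 Adaptation and the Total Cost

**Lemma 9.** *(I1)–(I4) hold at the start of every stage. If Solve stops, then $C_s$ has slack zero and $e(v)=0$ for all $v\notin Z$.*

**Proof:** Links inside clusters do not change before Step 5. By (I4), Lemma 3(b) and Lemma 8, we have $\sum_{v\notin Z}|e(v)|\le3N^6\varepsilon$ when Step 5 begins. Gathering changes each link by at most this amount. The arcs that made the clusters strongly connected therefore keep a residual capacity greater than $N^3\varepsilon$.

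The new value of $\varepsilon$ is at most $N^{-4}$ times the old one. This gives (I3), and (I2) is inherited. Lemma 8 gives (I1), and gathering then gives (I4).

When Solve stops, $c_f(C_s)=0$ and every inner cluster has zero excess. Lemma 1(a) and the final gathering give the last claim. □

**Lemma 10.** *Solve stops after $O(N)$ stages and $O(N^2\log^8N)$ basic operations.*

**Proof:** Index the stages by $i$. We have $\delta_i\le\varepsilon_i$ and $\varepsilon_{i+1}=\delta_i/N^4$, so $\Theta_{i+5}<\theta_i$. The intervals $[\theta_i,\Theta_i]$ thus split into five families of disjoint intervals. By (1), summing over all stages,
$$\sum j\le5N,\qquad\sum\lambda(v)\le10N\ \text{ for each }v.$$

Consider a stage $i$ with $j=0$ that is followed by at least two more stages. Since $4\varepsilon_{i+2}<\delta_i/(2N^6)$, the links supplied by Lemma 5 are tagged or internal after Step 1 of stage $i+2$. So $\Pi$ grows by more than $N$ within two stages. There are at most $2N$ such stages, and hence $O(N)$ stages in all.

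By Lemma 8 and Lemma 3(a), a link is thin in stage $i$ only in two cases. Either its width lies in $[\theta_i,\Theta_i]$, or its ends are $\theta_i$-equivalent but not $\Theta_i$-equivalent. Each case occurs in at most five stages. So $\sum k=O(N^2)$ and $\sum U=O(N^2)$. All executions of Step 4 together cost $O(N^2\log^8N)$.

Tagging costs $O(N^2)$ in total. The searches, tests and gathering cost $O(N\log^4N)$ per stage.

It remains to count the flow variables written in Steps 2 and 3, where only values that change are written. The last stage writes $O(N^2)$ of them. In the other stages, each link with width in $[\theta,\Theta]$ is written at most twice, for $O(N^2)$ in total.

A wider link that is written becomes saturated, and it changes by less than its width, by Lemma 3(b). So it was not saturated in either direction before. Its previous value was then its initial value, or was written in Step 4 or Step 5. We charge the write to the link or to that earlier operation. □

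A *run* of the full algorithm has three parts.

1. Copy the current capacities into working variables.
2. Call Solve with $b=0$. By Lemma 9, $C_s$ is a minimum cut. Compute its capacity $F$.
3. Call Solve again with $b(s)=F$, $b(r)=-F$, and all other supplies zero. This time the source and the sink are two new nodes, simulated by $s$ and attached to it by links of width zero.

The instance in part 3 is feasible, since a flow of value $F$ exists. The new nodes have no residual arcs, so the terminal clusters remain singletons. By Lemma 9, every original node ends with zero excess. The result is a flow of value $F$, which is copied to the output variables of the links.

Adaptation works as follows. The token starts at $s$, builds the spanning tree by a depth-first search, and performs one run. A node that notices a change raises a flag. A node other than $s$ with a raised flag lowers it and raises the flag of its parent. When $s$ has a raised flag and no run is in progress, it lowers the flag and starts a run.

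**Theorem 1.** *In the model of Section 2.1, let the capacities be arbitrary nonnegative reals, and let $n$ changes occur at arbitrary times. The algorithm performs $O((n+1)|V|^2\log^8|V|)$ basic operations in total. When it halts, the links hold a maximum flow, and hence a maximum relaxed flow, for the final capacities. It is deterministic and uses $O(1)$ variables per node and per link.*

**Proof:** Each change causes at most $|V|$ flag operations and at most one run. A run works on its own copy of the capacities, so Lemmas 9 and 10 apply to it. Every change is followed by the start of a run. The last run therefore copies the final capacities. □

## 5 A Lower Bound and the Cost of RIPR

**Theorem 2.** *For every $m\ge1$ there is a network with $2m+3$ nodes and the following property. For every $n$, some sequence of $n$ changes forces $nm^2$ basic operations from any algorithm that stores the flow explicitly on the links and reaches a maximum relaxed flow after each change.*

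**Proof:** Take edges $(s,a_i)$ of capacity $m$, edges $(a_i,b_{i'})$ of capacity $1$, and edges $(b_i,v)$ of capacity $m$, for $1\le i,i'\le m$. Add an edge $(v,r)$ whose capacity alternates between $0$ and $m^2$.

When this capacity is $0$, nothing can enter $v$, and so nothing can enter any $b_i$. When it is $m^2$, a maximum relaxed flow sends $m$ into each $a_i$, and so it saturates all edges $(a_i,b_{i'})$. Each change thus alters the flow on $m^2$ links. A basic operation writes on only one link. □

For RIPR, Hong and Prasanna show that $n$ adaptations lead to $O((n+1)|V|^2)$ relabels and $O((n+1)|V||E|)$ saturating pushes [15, Lemmas 8 and 9]. The quadratic dependence on $n$ comes only from their bound on the other pushes. It disappears when heights are replaced by counts of nodes, as in [8].

**Theorem 3.** *Every execution of RIPR with $n$ adaptations has $O((n+1)|V|^2|E|)$ basic operations.*

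**Proof:** Let $\Phi$ be the sum of $|\{v:h(v)\le h(u)\}|$ over the nodes $u\notin\{s,r\}$ with positive excess. Always $0\le\Phi\le|V|^2$, so an adaptation adds at most $|V|^2$.

A saturating push adds at most $|V|$. So does a relabel, since raising one node cannot increase the terms of the others. A non-saturating push empties a node into a strictly lower one, and so it lowers $\Phi$ by at least one. The two cited bounds now give the result. □

## 6 Conclusion

We have shown that a maximum flow with arbitrary real capacities can be maintained with $O(|V|^2\log^8|V|)$ basic operations per change, amortized, using constant storage per node and per link. On dense networks this is optimal up to the logarithmic factor. The constants and the exponent of the logarithm have not been optimized, and we make no claim about performance in practice.

Two questions remain. The first is whether $\tilde O(|E|)$ operations per change suffice on sparse networks. The second is whether the bound of Theorem 1 can be attained by rules that, like those of RIPR, let all nodes act concurrently.

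## References

[1] Y. Afek, B. Awerbuch, and E. Gafni. Applying Static Network Protocols to Dynamic Networks. *FOCS*, 1987.

[2] R. K. Ahuja and J. B. Orlin. A Fast and Simple Algorithm for the Maximum Flow Problem. *Operations Research*, 37:748–759, 1989.

[3] R. K. Ahuja, J. B. Orlin, and R. E. Tarjan. Improved Time Bounds for the Maximum Flow Problem. *SIAM Journal on Computing*, 18, 1989.

[4] M. A. Bender, J. T. Fineman, S. Gilbert, and R. E. Tarjan. A New Approach to Incremental Cycle Detection and Related Problems. *ACM Transactions on Algorithms*, 12, 2016.

[5] A. Bernstein, J. Blikstad, T. Saranurak, and T.-W. Tu. Maximum Flow by Augmenting Paths in $n^{2+o(1)}$ Time. arXiv:2406.03648, 2024.

[6] J. Cheriyan, T. Hagerup, and K. Mehlhorn. An $o(n^3)$-Time Maximum-Flow Algorithm. *SIAM Journal on Computing*, 25, 1996.

[7] J. Cheriyan and S. N. Maheshwari. Analysis of Preflow Push Algorithms for Maximum Network Flow. *SIAM Journal on Computing*, 18, 1989.

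[8] J. Cheriyan and K. Mehlhorn. An Analysis of the Highest-Level Selection Rule in the Preflow-Push Max-Flow Algorithm. *Information Processing Letters*, 69, 1999.

[9] D. Dadush, J. B. Orlin, A. Sidford, and L. A. Végh. From Incremental Transitive Cover to Strongly Polynomial Maximum Flow. arXiv:2510.20368, 2025.

[10] S. Forster, G. Goranci, Y. P. Liu, R. Peng, X. Sun, and M. Ye. Minor Sparsifiers and the Distributed Laplacian Paradigm. arXiv:2012.15675.

[11] S. Ghosh, A. Gupta, and S. V. Pemmaraju. A Self-Stabilizing Algorithm for the Maximum Flow Problem. *Distributed Computing*, 10:167–180, 1997.

[12] A. V. Goldberg and R. E. Tarjan. A New Approach to the Maximum-Flow Problem. *Journal of the ACM*, 35:921–940, 1988.

[13] A. V. Goldberg and R. E. Tarjan. Finding Minimum-Cost Circulations by Successive Approximation. *Mathematics of Operations Research*, 15, 1990.

[14] A. V. Goldberg and S. Rao. Beyond the Flow Decomposition Barrier. *Journal of the ACM*, 45:783–797, 1998.

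[15] B. Hong and V. K. Prasanna. Constrained Flow Optimization with Applications to Data Gathering in Sensor Networks. Technical Report CENG-2004-07, University of Southern California, 2004.

[16] A. Karczmarz and P. Pilarski. Strongly Polynomial Parallel Maximum Flow Revisited. arXiv:2608.12171, 2026.

[17] J. Luo, S. Sallinen, and M. Ripeanu. Maximum Flow on Highly Dynamic Graphs. arXiv:2311.07016, 2023.

[18] D. W. Matula and L. L. Beck. Smallest-Last Ordering and Clustering and Graph Coloring Algorithms. *Journal of the ACM*, 30, 1983.

[19] J. I. Munro and M. S. Paterson. Selection and Sorting with Limited Storage. *Theoretical Computer Science*, 12, 1980.

[20] J. B. Orlin. Max Flows in $O(nm)$ Time, or Better. *STOC*, 2013.

[21] J. B. Orlin and X.-Y. Gong. A Fast Max Flow Algorithm. arXiv:1910.04848, 2019.

[22] M. Sharir. A Strong-Connectivity Algorithm and Its Applications in Data Flow Analysis. *Computers and Mathematics with Applications*, 7, 1981.

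[23] M. Henzinger, S. Rao, and D. Wang. Local Flow Partitioning for Faster Edge Connectivity. *SODA*, 2017.

[24] A. Wice. Maximum Flow and Minimum-Cost Flow in Near-Linear Time. arXiv:2612.21496, 2026.
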